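# Computing Stationary Points in Few Variables: The Exponent Is Linear in the Dimension if End-of-Line Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X=\{x\ge 0: Ax\le a\}$ be nonempty and bounded, where $A$ is $m\times n$, and let $\beta(x)=Cx+c$. The data are rational, of total length $L$. The stationary problem $(\mathcal X,\beta)$ asks for an $x^*$ in $\mathcal X$ with $(x-x^*)\cdot\beta(x^*)\ge0$ for all $x$ in $\mathcal X$. Eaves [8] solved it with Lemke's algorithm by deforming $\beta$ and leaving $\mathcal X$ in place. His path therefore has $O(m^{\lfloor n/2\rfloor})$ pieces for fixed $n\ge 2$; see Section 7. When $C=0$, however, $f(n)\,m$ operations suffice [16]. Can any algorithm remove $n$ from the exponent for general $C$?

We show that, if End-of-Line requires exponential time, the exponent cannot even be reduced to $o(n)$. The same holds for bimatrix games with $n$ rows and for exchange economies with $n$ goods and $n$ traders. Under a corresponding hypothesis it holds for Kuhn–Tucker points of quadratic programs in $n$ variables. All these bounds concern exact solutions, and they follow from one unconditional theorem.

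A *line problem* (End-of-Line [18]) is given by Boolean circuits $S$ and $P$ mapping $\{0,\dots,N-1\}$ to itself, where $N$ is a power of two. There is an arc $i\to j$ when $i\ne j$, $S(i)=j$, and $P(j)=i$. Node $0$ has an outgoing arc and no incoming arc. One must find an *end*, that is, another node incident to exactly one arc. This problem is complete for PPAD. It is *rising* if $i<j$ on every arc. The rising problem is End-of-Potential-Line with the potential written into the leading digits of the node, and it is complete for CLS [10, 12].

For $b\ge2$, a circuit has *type* $(k,b)$ if it has at most $kb$ input bits, $kb$ output bits, and $k$ gates. Each gate is an arbitrary truth table with at most $b$ inputs and $b$ outputs. An ordinary circuit has gates with two inputs, and its size $s$ counts inputs, gates, and outputs. Cutting a topological order into $k$ runs gives it type $(k,2\lceil s/k\rceil)$.

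**Theorem:** From a line problem of type $(k,b)$ one can construct each of the following in time $2^{O(b)}k^{O(1)}$. All numbers have $O(k^2b)$ bits, and any solution yields an end by rounding.

(a) A stationary problem on a product of polygons, with $n=O(k)$ and $m=O(k2^b)$.

(b) A bimatrix game with $O(k)$ rows and $O(k2^b)$ columns.

(c) An exchange economy with $O(k)$ goods, $O(k)$ traders, and positive endowments. The utilities are additively separable, concave, and piecewise linear, with at most $2^b$ pieces per term.

(d) If the line problem is rising, a stationary problem with $C$ symmetric, $n=O(k)$, and $m=O(k2^b)$. ⊠

Consider the following hypothesis.

(H) For some $\delta>0$, no algorithm solves line problems with ordinary circuits of size $s$ in time $O(2^{\delta s})$.

This is stronger than the exponential time hypothesis for PPAD of Babichenko, Papadimitriou, and Rubinstein [2], which allows a polylogarithmic loss in the exponent. We draw a conclusion from each.

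**Corollary:** Consider any one of the problems in (a), (b), (c). Let $n$ be the number of variables, of rows, or of goods and traders.

(i) Under (H) there is a $\delta'>0$ such that, for every large fixed $n$, no algorithm solves the instances with parameter at most $n$ in time $O(L^{\delta' n})$. In particular, none runs in time $f(n)L^{o(n)}$ for any function $f$.

(ii) Under the hypothesis of [2], none runs in time $2^{n^d}L^{n^{1-\varepsilon}}$ for any constants $d$ and $\varepsilon>0$.

Both statements hold for symmetric $C$ if the hypotheses are made for rising line problems. ⊠

Thus, under (H), the algorithm of [8] is optimal among all algorithms up to a constant factor in the exponent. We do not determine that factor. Some hypothesis is needed, since all these problems are easy if P = NP. The Appendix proves a converse to part (a).

The known completeness theorems for games [5, 17], economies [3], and quadratic programs [11, 22] let the dimension grow with the circuit, even where a rank or the number of negative eigenvalues is fixed. They leave room for a time bound $f(n)L^{O(1)}$. The two-dimensional results [4, 10] concern functions given by circuits, not explicit data. Hardness in terms of the dimension is known for global norm maximization [14] and for testing stationarity of piecewise affine functions [21]. Those are decision problems, whereas here a solution always exists and any one will do.

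Devanur and Kannan [7] solve economies as in (c) in polynomial time for a fixed number of goods or traders. Hermelin et al. [13] obtain a fixed-parameter algorithm for games with few rows and few distinct payoffs. In our games the row player's payoffs are $0$ and $1$. Under (H), therefore, such a result cannot hold with the restriction placed on that player's payoffs alone.

Several devices below are borrowed. Grouping bits into words and packing words into long numbers is familiar from the $k$-SUM bound of Pătraşcu and Williams [19]. Shifted samples are from [6], and the drawing of arcs as routes and valleys follows [4, 10]. The game is a unit vector game [20], built in the manner of [17]. The penalties of Section 6 adapt the backpropagation idea of [11]. The main new step is Lemma 2, which spends one variable on an entire truth table, however the tables are wired.

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the vector of ones.

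## 2. A Special Case

A *staircase* consists of disjoint closed intervals $I_0<\dots<I_r$ and *levels* $t_0<\dots<t_r$, where $r\ge1$. The first interval is always extended to $-\infty$ and the last to $+\infty$. A pair $(w,y)$ *obeys* the staircase if $t_0\le y\le t_r$, and $y=t_i$ whenever $w\in I_i$.

A *staircase system* has unknowns $y_1,\dots,y_q$ and, for each $j$, a staircase and an affine function $w_j(y)$. A solution is a $y$ for which every pair $(w_j(y),y_j)$ obeys its staircase. We first show that this is a special stationary problem.

Given a staircase, let $\tau_i$ be the midpoint of the gap between $I_{i-1}$ and $I_i$, and put $\tau_0=-\infty$, $\tau_{r+1}=+\infty$. Let $g$ be the convex function with $g(t_0)=0$, slope $\tau_i$ on $[t_{i-1},t_i]$, and value $+\infty$ outside $[t_0,t_r]$. Choose $\alpha>0$ so that every $\alpha|t_i|$ is less than half of every gap. The relation $w-\alpha y\in\partial g(y)$ defines a function $y=\phi(w)$ with Lipschitz constant $1/\alpha$, namely

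$$\phi(w)=t_0+\frac1\alpha\sum_{i=1}^r(w-\tau_i-\alpha t_{i-1})_+-\frac1\alpha\sum_{i=1}^r(w-\tau_i-\alpha t_i)_+ .\tag{1}$$

**Lemma 1:** If $w\in\partial g(y)$, or if $y=\phi(w)$, then $(w,y)$ obeys the staircase.

**Proof:** In both cases $t_0\le y\le t_r$. If $w\in I_i$, then $w$ and $w-\alpha y$ lie strictly between $\tau_i$ and $\tau_{i+1}$. Such a number is a subgradient of $g$ only at $t_i$. ⊠

For each staircase of a system, form the polygon
$$\{(y_j,z_j): g_j(y_j)\le z_j\le 1+\max_i g_j(t_i)\},$$
and let the corresponding two components of $\beta$ be $(-w_j(y),1)$. At a stationary point on the product of these polygons, $(y_j,z_j)$ minimizes over its polygon the linear function with these coefficients. Hence $w_j(y)\in\partial g_j(y_j)$, and $y$ solves the system. A translation places the product in the nonnegative orthant.

## 3. The Transformation

Let a circuit of type $(k,b)$ compute a map $\Psi$ whose argument and value each consist of at most three nonnegative integers. Call a real vector $u$ *clear* if $\|u-z\|\le0.49$ for some $z$ in the domain of $\Psi$.

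**Lemma 2:** One can construct $O(k)$ staircases with $2^b$ levels each, affine functions $w_j(u,y_1,\dots,y_{j-1})$, an affine map $\psi(y)$, and a number $\eta>0$ with the following property. Suppose that $u$ is clear, with nearest integer point $z$. Suppose also that, for each $j$, the pair $(w_j',y_j)$ obeys the $j$th staircase for some $w_j'$ with $|w_j'-w_j|\le\eta$. Then $w_j$ and $w_j'$ lie in a common interval of that staircase for each $j$, and $\psi(y)=\Psi(z)$. All data are dyadic numbers of $O(kb)$ bits.

We call this arrangement a *reader* for $\Psi$ with argument $u$.

**Proof:** Put $B=2^b$ and $\eta=B^{-k}/256$. A *word* is an integer between $0$ and $B-1$.

We first extract the $k$ digits in base $B$ of each $z_i$. For $l=k-1,\dots,0$ take an unknown $y_{il}$, the intervals $[v+\eta,v+1-\eta]$ with levels $v=0,\dots,B-1$, and the function
$$w_{il}=B^{-l}\Big(u_i+\tfrac12-\sum_{l'>l}B^{l'}y_{il'}\Big).$$
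Suppose the higher digits are correct and the $l$th digit is $v$. Since $u_i+\frac12-z_i$ lies in $[0.01,0.99]$, we have $v+2\eta\le w_{il}\le v+1-2\eta$. So $w_{il}$ and $w_{il}'$ lie in the interval of level $v$, and $y_{il}=v$.

Now list the following words as $v_1,v_2,\dots$: the digits of $z$; then, for each gate in topological order, the word on its input wires; and last the digits of $\Psi(z)$. There are $O(k)$ of them. Each bit of a word of the second or third kind is an input bit, an output bit of an earlier gate, or zero. It is therefore a function of a single earlier word. Collecting bits according to their source gives
$$v_j=d_j+\sum_{i<j}T_{ij}(v_i),$$
where each $T_{ij}$ is a known table from words to words. For a digit of $z$, the term $d_j$ is the unknown already extracted and all $T_{ij}$ vanish. For the other words $d_j=0$.

Put $H=8B$. To the $j$th word assign an unknown $y_j$, the intervals $[v-\frac14,v+\frac14]$, and the levels
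$$t_j(v)=v-\sum_{l>j}H^{j-l}\,T_{jl}(v),\qquad v=0,\dots,B-1 .$$
The sum lies in $[0,\frac18]$, so the levels increase with $v$. Define
$$w_1=d_1,\qquad w_{j+1}=d_{j+1}+H(w_j-y_j).$$
We claim that
$$w_j=v_j+\sum_{l>j}H^{j-l}\sum_{i<j}T_{il}(v_i).\tag{2}$$
This holds for $j=1$; assume it for $j$. Each inner sum lies between $0$ and $v_l\le B-1$, so $v_j\le w_j\le v_j+\frac18$. Thus $w_j$ and $w_j'$ lie in the interval about $v_j$, and $y_j=t_j(v_j)$. Consequently
$$w_j-y_j=\sum_{l>j}H^{j-l}\sum_{i\le j}T_{il}(v_i).$$
Multiplying by $H$ and adding $d_{j+1}$ gives (2) for $j+1$.

No word depends on a digit of $\Psi(z)$, so $y_j=v_j$ for those digits. Let $\psi$ combine them with powers of $B$. ⊠

## 4. The General Case

In view of Section 2, the next lemma proves part (a) of the Theorem.

**Lemma 3:** A line problem of type $(k,b)$ can be transformed into a staircase system with $O(k)$ unknowns, at most $2^b$ levels per staircase, and dyadic data of $O(kb)$ bits, so that every solution yields an end.

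**Proof:** Divide the square $[0,N]^2$ into the cells $Q_{ij}=[i,i+1]\times[j,j+1]$. Route each arc $i\to j$ horizontally from $Q_{ii}$ to $Q_{ji}$, and then vertically to $Q_{jj}$. Horizontal moves in row $i$ belong to the arc leaving $i$, and vertical moves in column $j$ to the arc entering $j$. So each side of a cell is crossed at most once. Call $Q_{ii}$ an *end cell* if $i$ is an end.

Traverse the boundary of a cell counterclockwise. Give a side the increment $+1$ if a route enters through it, $-1$ if a route leaves through it, and $0$ otherwise. As an exception, give the left and bottom sides of $Q_{00}$ the increment $\frac12$ each. Except in end cells, the four increments sum to zero. They then determine heights at the corners, with height $0$ at the upper right. Extend these bilinearly to a function $h$ on the cell, and let $G(u)$ be the unit vector at angle $2\pi h(u)+\pi/4$.

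On a side shared by two such cells, the two functions $h$ differ by a constant integer. Hence $G$ is continuous off the end cells. Along a segment from $u$ to $u'$ that avoids them, its angle changes by at most $4\pi\|u-u'\|$. At every $u$ outside the end cells there is an $i$ for which
$$G_i(u)\ge0.7\ \text{ and }\ u_i>0,\qquad\text{or}\qquad G_i(u)\le-0.7\ \text{ and }\ u_i<N.\tag{3}$$
In the interior of the square this holds because $G$ is a unit vector. On the boundary there are four cases.

- At the origin the angle is $225^\circ$, so $G_1\le-0.7$.
- On the rest of the left side of $Q_{00}$ it lies in $[45^\circ,225^\circ]$, so $G_2\ge0.7$ or $G_1\le-0.7$.
- On the rest of the bottom side of $Q_{00}$ it lies in $[225^\circ,405^\circ]$, so $G_2\le-0.7$ or $G_1\ge0.7$.
- Elsewhere it is $45^\circ$, and some $u_i$ is positive.

For an integer point $z$ with $z/32$ in the square and outside the end cells, let $\Psi_i(z)$ be $1$ if $G_i(z/32)>0$ and $0$ otherwise. Other values of $\Psi$ are immaterial. A fixed finite table gives $\Psi(z)$ from the four increments of a cell and the position of $z/32$ in it. The increments require a constant number of evaluations of $S$ and $P$ and $O(\log N)=O(kb)$ ordinary gates. So $\Psi$ has a circuit of type $(O(k),b)$.

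The system has unknowns $u_1,u_2$ and five readers for $\Psi$, with arguments $32u+\frac r8\mathbf 1$ for $r=0,\dots,4$. Pass each of their ten outputs through the staircase with intervals $(-\infty,0]$, $[1,\infty)$ and levels $0,1$. Let $\Sigma_i$ be the sum of the five results for coordinate $i$. To $u_i$ assign the function $-\Sigma_i$, the intervals $(-\infty,-3]$, $[-2,\infty)$, and the levels $0,N$.

Take a solution, and suppose that $u$ is at distance more than $1/32$ from every end cell. Each coordinate spoils the clarity of at most one argument, so at least three arguments are clear. Their nearest integer points satisfy $\|z/32-u\|\le1/32$, whence $|G_i(z/32)-G_i(u)|\le\pi/8<0.7$.

If $G_i(u)\ge0.7$, three of the five results equal $1$, so $\Sigma_i\ge3$ and $u_i=0$. If $G_i(u)\le-0.7$, three of them equal $0$, so $\Sigma_i\le2$ and $u_i=N$. This contradicts (3). Therefore $u$ is within $1/32$ of an end cell, and an end is found by testing the nodes near $u_1$. ⊠

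## 5. Games and Economies

Here we prove parts (b) and (c), starting from the system of Lemma 3. Let it have $q$ unknowns. After affine changes of the unknowns we may assume that every staircase has lowest level $0$ and highest level $1$.

*The game.* By (1), $\phi_j=\phi_j^+-\phi_j^-$, where each of $\phi_j^\pm$ is the maximum of $0$ and at most $2^b$ affine functions. Consider the equations
$$y_j=\max(0,1-\bar y_j),\qquad y_j^\pm=\phi_j^\pm(w_j(y)),\qquad \bar y_j=\max(0,1-y_j^++y_j^-).$$
They imply $y_j=\phi_j(w_j(y))$, so any solution of them solves the staircase system. Rename the unknowns $x_1,\dots,x_{4q}$, listing first all $y_j$, then all $y_j^\pm$, and then all $\bar y_j$. The equations become
$$x_i=\max\big(0,\ \max_l F_{il}(x)\big),\tag{4}$$
where $F_{il}$ is affine and its coefficients on $x_i,x_{i+1},\dots$ are nonpositive.

The game has rows $0,\dots,4q$, one column labeled $0$, and for each $F_{il}$ a column labeled $i$. The row player receives $1$ if the row equals the label of the column, and $0$ otherwise. Against a mixed row strategy $\xi$, the column labeled $0$ pays the column player $0$. The column of $F_{il}$ pays $\hat F_{il}(\xi)-\xi_i$, where the linear form $\hat F_{il}$ is $F_{il}$ with its constant term multiplied by $\xi_0$.

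Take a Nash equilibrium, and let $\theta\ge0$ be the largest column payoff. If $\xi_i>0$, row $i$ is a best reply. Some column labeled $i$ is then played, and so pays $\theta$.

Suppose $\xi_0=0$, and let $i$ be the least index with $\xi_i>0$. Every column labeled $i$ pays at most $-\xi_i<0$, a contradiction. Hence $\xi_0>0$, and so $\theta=0$. Put $x_i=\xi_i/\xi_0$. Then $x_i\ge F_{il}(x)$ for all $l$, with equality for some $l$ when $x_i>0$. This is (4), and (b) follows. ⊠

*The economy.* Rescale and shift each $w_j$, together with its intervals, so that $1\le w_j\le2$ on $[0,1]^q$. Choose $0<\epsilon\le1$ with $2\epsilon$ less than half of every gap. The goods are $0,\dots,q$, and the prices $p_0=1$, $p_j=1+\epsilon y_j$ will represent $y$. Choose strictly positive vectors $\omega^j$ and $\nu^j$ such that, under this substitution,
$$w_j(y)=p\cdot(\omega^j-\nu^j).$$
Trader $j$, for $j=1,\dots,q$, owns $\omega^j$ and has utility $x_j+3\sum_i\min(x_i,\nu^j_i)$.

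Let $E$ be the sum of all entries of all the $\omega^j$. One more trader, the dealer, owns $2E+1$ units of every good and has utility $x_0+\sum_jU_j(x_j)$. To define $U_j$, put $\Omega_j=2E+1+\sum_l(\omega^l_j-\nu^l_j)$. In the notation of the $j$th staircase, let $U_j$ have slope $1+\epsilon t_i$ where $\tau_i<\Omega_j-x_j<\tau_{i+1}$. This function is concave. Endowments are positive and no trader can be satiated, so an equilibrium exists [1].

Take any equilibrium. The dealer's marginal utilities lie in $[1,2]$, so all prices are positive and all markets clear. The other traders can afford at most $E$ units of the dearest good, so the dealer holds some of it. Every price is then at least half the highest, since otherwise the dealer would switch goods. The others therefore hold at most $2E$ units of any good, and the dealer holds some of every good.

Normalize $p_0=1$. The dealer's optimality makes $p_j$ a supergradient of $U_j$ at his holding $x_j$. Thus $p_j=1+\epsilon y_j$ with $0\le y_j\le1$. At these prices trader $j$ first buys $\nu^j$, which gives utility at least $3/2$ per unit of money, and spends the remaining sum $w_j(y)\ge1$ on good $j$. Market clearing gives $\Omega_j-x_j=w_j/p_j$, which is within $2\epsilon$ of $w_j$. If $w_j\in I_i$, this number lies strictly between $\tau_i$ and $\tau_{i+1}$, and so $y_j=t_i$. Hence $y$ solves the staircase system, and (c) follows. ⊠

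## 6. The Symmetric Case

We now prove part (d). A majority of readers no longer suffices, because with symmetric $C$ a reader also acts on its own argument. We first construct a function of three variables, and then a quadratic program in which the readers with unclear arguments have negligible effect.

Let the line problem be rising. Route each arc $i\to j$ along the axes as follows:
$$(i,i,i)\to(j,i,i)\to(j,j,i)\to(j,j,j).$$
A lattice point $v$ of this route that is off the diagonal determines the arc: if $v_1>v_2$ then $v_3=i$, and otherwise $v_1=j$. So the routes join into disjoint lattice paths, which we call *tracks*.

Enlarge the tracks by the factor $16$. Put $\ell(v)=v_1+v_2+v_3$, and apply the map $v\mapsto v+\ell(v)\mathbf 1$ to all lattice points on the enlarged tracks. Call the images *marks*. The inverse map $z\mapsto z-\frac14\ell(z)\mathbf 1$ has norm $5/4$. We obtain these facts.

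- Marks on different tracks are at distance more than $12$.
- From one mark to the next on a track, every coordinate increases by $1$ or $2$.
- A node $i$ on a track has the mark $64i\mathbf 1$, and all marks lie in $[0,64(N-1)]^3$.
- Marks are recognized by a circuit of type $(O(k),b)$. It inverts the map to get $v$, and then examines the arc leaving $v_3/16$ and the arc entering $v_1/16$.

Let $D=[0,64N]^3$ and $K=400N$, so that $2\ell+1<K$ on $D$. Put
$$\chi(\rho)=\max\{(\rho-2)/8,\ K(\rho-2)\},$$
and define the convex functions
$$f_*(u)=\ell(u)+1,\qquad f_z(u)=\chi(\|u-z\|)-\ell(u)\quad\text{for each mark }z.$$
Call $u\in D$ *critical* if some convex combination $\gamma$ of subgradients at $u$, taken from those of these functions that are smallest at $u$, satisfies
$$\gamma_i\le\tfrac14\ \text{ if }u_i>0,\qquad \gamma_i\ge-\tfrac14\ \text{ if }u_i<64N.\tag{5}$$

**Lemma 4:** Every critical point is within distance $3$ of the mark of an end.

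**Proof:** Let $\lambda$ be the weight of $f_*$ in $\gamma$, and let $\rho$ be the distance from $u$ to the set of marks. Since $\chi$ is strictly increasing, only nearest marks contribute. Thus
$$\gamma=(2\lambda-1)\mathbf 1+\gamma^+-\gamma^-,\qquad\gamma^\pm\ge0,$$
where $\gamma_i^\pm>0$ only if $u_i-z_i=\pm\rho$ for some nearest mark $z$. The six entries of $\gamma^\pm$ sum to at most $1/8$ if $\rho<2$, and to $K(1-\lambda)$ if $\rho>2$.

If $\lambda=1$, then (5) forces $u=0$. But $0$ is a mark and $f_0(0)<f_*(0)$. So $\lambda<1$, which gives $\chi(\rho)\le2\ell(u)+1<K$ and $\rho<3$. Hence the nearest marks lie on one track, and $u_i<64N$ for all $i$. If also $\lambda>0$, then $\chi(\rho)=2\ell(u)+1>0$, and so $\rho>2$.

Suppose $\lambda<1/4$. By (5), $\gamma_i^+>1/4$ for every $i$. So $\rho\ge2$, and the first of the nearest marks satisfies $u-z=\rho\mathbf 1$. A mark following $z$ immediately would be nearer to $u$. Thus $z$ is the last mark of its track and belongs to an end.

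Suppose $\lambda>3/4$. By (5), for every $i$ either $u_i=0$ or $\gamma_i^->0$. Let $z$ be the last of the nearest marks. For every $i$ we have $u_i=0$ or $z_i-u_i=\rho$. Here $z\ne0$, since otherwise $u=0$ and $\rho=0$. A mark $z'$ immediately preceding $z$ would satisfy $0\le z_i'-u_i<\rho$ for all $i$, which is impossible. Thus $z$ is the first mark of its track and belongs to an end.

Finally suppose $1/4\le\lambda\le3/4$. Some entry of $\gamma^\pm$ is at least $K/24>1$. If it is $\gamma_i^-$, then (5) gives $\gamma_i^+>0$. If it is $\gamma_i^+$, then $u_i>0$, and (5) gives $\gamma_i^->0$. In either case two nearest marks differ by $2\rho>4$ in coordinate $i$. Some mark lies between them on the track. It lies strictly between them in every coordinate, and so is nearer to $u$. This case cannot occur. ⊠

We turn to the quadratic program. Let $\kappa$ range over the residues $\{0,\dots,15\}^3$. For $z'\in\{0,\dots,8N-1\}^3$, let $\Psi_\kappa(z')$ be $\kappa+16(z'-\mathbf 1)$ if this point is a mark, and the distant point $128N\mathbf 1$ otherwise. Take four readers for $\Psi_\kappa$, with outputs $\psi^{\kappa r}(y)$ and arguments
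$$(u-\kappa+r\mathbf 1)/16+\mathbf 1,\qquad r=0,1,2,3.$$
Two facts hold for every $u$ in $D$.

(A) At least one of the four arguments is clear, since each coordinate spoils at most one.

(B) If $u$ is within $3$ of a mark $z\equiv\kappa \pmod{16}$, then all four arguments are within $6/16$ of a point $z'$ with $\Psi_\kappa(z')=z$.

Let $q=O(k)$ be the total number of staircases, and use common values of $\alpha$ and $\eta$. For each staircase let $g_j^*(\zeta)=\max_i(t_i\zeta-g_j(t_i))$ be the conjugate of $g_j$, and introduce a variable $\zeta_j$. Put
$$\Pi_j=g_j(y_j)+\frac\alpha2y_j^2-y_jw_j+g_j^*(\zeta_j)+\frac1{2\alpha}(w_j-\zeta_j)^2,$$
$$R_\kappa(u,y)=\max_r\chi(\|u-\psi^{\kappa r}(y)\|).$$
The function $R_\kappa$ is a maximum of $48$ affine functions. Let $J=2^{O(kb)}$ bound $1/\alpha$ and the absolute values of all coefficients of these affine functions and of the $w_j$. Set
$$\Gamma=J(1+J^2)^q,\qquad \epsilon=1/(4\cdot16^3\,\Gamma),\qquad W=2\Gamma/\eta .$$
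The objective is
$$\lambda\,(2\ell(u)+1)-\ell(u)+\sum_\kappa(\lambda_\kappa+\epsilon)R_\kappa(u,y)+W\sum_j\Pi_j .\tag{6}$$
Here $u\in D$, the weights $\lambda,\lambda_\kappa$ are nonnegative with sum $1$, and $y_j$ lies between its extreme levels. The variable $\zeta_j$ lies in a bounded interval containing all possible values of $w_j-\alpha\phi_j(w_j)$.

Replace each of the convex piecewise linear functions $g_j$, $g_j^*$, $R_\kappa$ by a new variable, constrained to lie above that function and below a constant exceeding its maximum. Then (6) is a quadratic function on a polytope with $O(k)$ variables and $O(k2^b)$ inequalities, and all numbers have $O(k^2b)$ bits. Translate the polytope into the nonnegative orthant, and let $\beta$ be the gradient. The next lemma, with Lemma 4, proves (d).

**Lemma 5:** At every stationary point of this program, $u$ is critical.

**Proof:** Each new variable has a positive coefficient in the objective. So it equals its function, and the multipliers of its lower constraints sum to that coefficient. The Kuhn–Tucker conditions are therefore obtained by differentiating (6), using one subgradient for each piecewise linear term.

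The condition for $\zeta_j$ says that it minimizes $g_j^*(\zeta)+(w_j-\zeta)^2/2\alpha$. Hence $\zeta_j=w_j-\alpha\phi_j(w_j)$, and the derivative of $W\Pi_j$ with respect to $w_j$ is
$$\nu_j=W(\phi_j(w_j)-y_j).$$
Let $\mu_j$ be the derivative with respect to $y_j$ of all terms other than $W\Pi_j$. The condition for $y_j$ says that
$$y_j=\phi_j(w_j-\mu_j/W),\tag{7}$$
and so $|\nu_j|\le J|\mu_j|$. If the $j$th staircase belongs to the residue $\kappa$, then
$$|\mu_j|\le J\Big(\lambda_\kappa+\epsilon+\sum_{l>j}|\nu_l|\Big),$$
where the sum is over later staircases of that residue. By backward induction, $|\mu_j|\le\Gamma(\lambda_\kappa+\epsilon)$. The same bound holds for the total contribution of the residue $\kappa$ to the derivative with respect to each $u_i$. In particular $|\mu_j|/W\le\eta$. By (7) and Lemma 1, Lemma 2 applies to every reader whose argument is clear.

The conditions for the weights say that they are supported on the smallest of the numbers $2\ell(u)+1$ and $R_\kappa$. Suppose $\lambda_\kappa>0$. Then $R_\kappa<K$, so all four outputs are within $3$ of $u$. By (A), one of them is a value of $\Psi_\kappa$, and it must be a mark $z\equiv\kappa$. By (B), all four arguments are clear and all four outputs equal $z$. Hence $R_\kappa(\cdot,y)=f_z+\ell$. By Lemma 2, $w_j$ and $w_j-\mu_j/W$ lie in a common interval for every staircase of this residue, so these staircases have $\nu_j=0$.

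Conversely, if a mark $z$ has $f_z(u)\le f_*(u)$, then $\|u-z\|<3$, and (B) gives $R_\kappa=f_z(u)+\ell(u)$ for its residue. It follows that each function $f_*$ or $f_z$ that receives positive weight is smallest at $u$ among all these functions.

The derivative of (6) with respect to $u$ is thus a convex combination $\gamma$ of subgradients of smallest functions, plus an error. A residue with $\lambda_\kappa=0$ adds at most $\Gamma\epsilon$ to each coordinate of the error, and a residue with $\lambda_\kappa>0$ adds at most $J\epsilon$. The total is at most $16^3\Gamma\epsilon=1/4$. The condition for $u$ now gives (5). ⊠

## 7. Counting Steps

**Proof of the Corollary:** Take a line problem with ordinary circuits of size $s$. For $k\le s$ it has type $(k,b)$ with $b\le4s/k$. In time $2^{O(s/k)}s^{O(1)}$ the Theorem produces an instance with parameter at most $c_0k$ and length $L\le2^{4s/k}s^{O(1)}$, where $c_0$ is an absolute constant.

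For (i), fix $n\ge c_0$ and let $k=\lfloor n/c_0\rfloor\ge n/(2c_0)$. An algorithm with running time $O(L^{\delta'n})$ would solve the line problem in time
$$2^{(8c_0\delta'+O(1/n))s}\,s^{O(n)}.$$
For $\delta'=\delta/(16c_0)$ and large $n$, this contradicts (H).

For (ii), we may assume $d\ge1$ and $\varepsilon<1$. Let $k=\lceil s^{1/(2d)}\rceil$. The logarithm of the total time is
$$O(\sqrt s)+O\big(k^{1-\varepsilon}(s/k+\log s)\big)=O(s^{1-\varepsilon/(2d)}),$$
contrary to the hypothesis of [2]. The symmetric case follows in the same way from part (d). ⊠

For fixed $n$ our instances have $L=O(m\log m)$. The lower bound is therefore due to the number of inequalities and not to the length of the coefficients.

For the upper bound, recall the theorem of [8]. From any extreme point, Lemke's algorithm follows stationary points of $\beta+\theta p$ until $\theta=0$ or the path tends to infinity in $\mathcal X$. The latter is impossible when $\mathcal X$ is bounded.

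The lexicographic perturbation used there makes $\mathcal X$ a simple polytope with at most $m+n$ facets. Inside each edge of the path, exactly one variable of each complementary pair is positive. So the edge is determined by the face whose relative interior contains $x$, and no edge is repeated. A simple polytope has at most $2^n$ faces per vertex, and for fixed $n\ge 2$ it has $O(m^{\lfloor n/2\rfloor})$ vertices [15]. The algorithm thus runs in time $f(n)L^{n/2+O(1)}$. Under (H), the best possible exponent is $\Theta(n)$.

## 8. An Example

We illustrate the second half of Lemma 2 with $B=4$ and $H=32$. The input words are $v_1$ and $v_2$. One gate reads the high bit of $v_1$ and the low bit of $v_2$, which form the word $v_3$. Its output $v_4$ is their sum modulo two. The nonzero tables are
$$T_{13}=(0,0,2,2),\qquad T_{23}=(0,1,0,1),\qquad T_{34}=(0,1,1,0).$$
For the inputs $v_1=3$ and $v_2=2$ the staircases act as follows.

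| $j$ | levels | $w_j$ | $y_j$ |
|---|---|---|---|
| 1 | $0,\ 1,\ 2-\frac1{512},\ 3-\frac1{512}$ | $3$ | $3-\frac1{512}$ |
| 2 | $0,\ 1-\frac1{32},\ 2,\ 3-\frac1{32}$ | $2+\frac1{16}$ | $2$ |
| 3 | $0,\ 1-\frac1{32},\ 2-\frac1{32},\ 3$ | $2$ | $2-\frac1{32}$ |
| 4 | $0,\ 1,\ 2,\ 3$ | $1$ | $1$ |

The bit sent from the first word to the third passes the second staircase as the fractional part $1/16$. No variable is spent on the wire.

## 9. Appendix

This section shows that part (a) can be reversed for short data. Say that a stationary problem has *type* $(k,b)$ if $\mathcal X$ is a product of at most $k$ polygons, each given by at most $2^b$ inequalities, and all numbers have at most $kb$ bits.

**Proposition:** Stationary problems of type $(k,b)$ can be solved in time $f(k)2^{O(b)}$ for some $f$, if and only if line problems of type $(k,b)$ can.

**Proof:** Part (a) turns a line problem of type $(k,b)$ into a stationary problem of type $(O(k^2),b+1)$.

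For the reverse direction, list the vertices and sides of each polygon in order. Choose a vertex $x^0$ of $\mathcal X$, and let $p$ be the sum of the inner normals of the facets there. Let $\pi$ be the Euclidean projection onto $\mathcal X$, and put
$$\Phi(z,\theta)=\beta(\pi z)+z-\pi z+\theta p,\qquad\theta\ge0.$$
If $\Phi(z,0)=0$, then $\pi z$ is stationary. The map $\Phi$ is continuous, and it is affine on each cell $(F+N_F)\times[0,\infty)$, where $F$ is a face and $N_F$ is its outer normal cone.

For infinitesimal $\epsilon>0$, the solutions of $\Phi=(\epsilon,\dots,\epsilon^n)$ form disjoint paths and loops. They meet each cell in at most one segment or ray, pass between cells through facets, and are oriented consistently by the sign of a determinant [9]. For bounded $\theta$ the solutions are bounded, and for large $\theta$ they have $\pi z=x^0$. So the only unbounded piece is a ray in the cell of $x^0$. If this ray reaches $\theta=0$, we are done.

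Otherwise take the faces as nodes, with $x^0$ numbered $0$. Draw arcs between consecutive cells, using the orientation that leads away from the ray. An end is a cell in which a path reaches $\theta=0$, and setting $\epsilon=0$ there gives a stationary point.

A face is named by at most $k$ words of $b+1$ bits. Its cell has at most $3k+1$ facets, whose data are looked up polygon by polygon. The next and previous faces are then found by determinants and a lexicographic ratio test. Both the number of integer operations and the number of words in each integer are bounded in terms of $k$ alone. An addition, multiplication, or comparison of words is one gate with $O(b)$ inputs. The line problem therefore has type $(k',O(b))$, where $k'$ depends only on $k$. ⊠
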